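# Nothing but Pure Skills: Conditional Dichotomies for Centrality Extensions of Coalitional Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every coalitional game $v$ induces a network centrality: pay each set of nodes what its closed neighborhood earns in $v$, and take the Shapley value. We relate the circuit complexity of this centrality to the *skill rank* of $v$, the number of pure skills needed to express $v$ as a linear combination. Assume that solving polynomial equations of some fixed degree over $\mathbb F_2$ requires exponential-size circuits. We prove that a class of games closed under adding null players then has polynomial-size centrality circuits if and only if its skill rank is polynomial. The same holds for the Banzhaf value and other nondegenerate semivalues with efficiently computable weights. Under a hypothesis on CNF satisfiability with unbounded clause width, the linear dependence on the rank is optimal once the rank is slightly superpolynomial. For such classes of efficiently evaluable monotone games we also characterize quasi-polynomial approximability of the Shapley centrality, assuming that Clique needs circuits of size $2^{m^{\Omega(1)}}$. The underlying reductions are unconditional.

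## 1 Introduction

Coalitional game theory has supplied a large family of network centralities [23]. The prototype is due to Suri and Narahari [22]. A set of nodes is worth the number of nodes it reaches in at most one step, and nodes are ranked by their Shapley value. This measure is defined by an exponential sum, yet it has a closed formula [15]. Later work has found much broader tractable frameworks [24]. Such results give sufficient conditions for tractability, and leave open where the search for further ones must stop.

We start from a construction of Istrate, Bonchiş and Gatina [12]. They let the nodes play an arbitrary game $v$, typically one that describes the tasks they can perform. The *centrality extension* of $v$ pays a coalition for what it can do together with its neighbors. They compute its Shapley value for *pure skill games*, in which each task needs one skill. They also prove hardness for general skill games, and point out that even veto games seem to admit no usable formula. Many natural games are covered by neither their formula nor their hardness proof. Examples are a task that needs several copies of a skill, or a nonlinear utility for the number of nodes reached.

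Our goal is **to determine which games have a tractable centrality extension.** Under the hypotheses of Section 2, and when the network may contain nodes without skills, the tractable games turn out to be exactly the short linear combinations of pure skill games.

We measure complexity by circuit size, with the game fixed and the network as input. Our lower bounds therefore hold for every representation of the game and after any preprocessing. Write $\rho(v)$ for the skill rank. The results are as follows.

- The centrality can be computed at cost linear in $\rho(v)$, up to a polynomial factor (Theorem 1).
- Unconditionally, *every* game of rank at least $2^{m+4}$, with enough null players added, can be used to solve arbitrary low-degree systems of equations in $m$ variables (Theorem 2).
- If such systems need exponential-size circuits, then a class closed under adding null players has polynomial cost exactly when it has polynomial rank. Under a CNF hypothesis the exponent $1$ of the rank is optimal for ranks $k^{\omega(\log\log k)}$, where $k$ is the number of players (Theorem 5).
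- Under the hypothesis on equations, the Suri–Narahari centrality with an integer utility $f$ of polynomial bit length is tractable exactly when $f$ is eventually a polynomial (Corollary 1).
- For efficiently evaluable monotone games, again with null players allowed and under a hypothesis on Clique, quasi-polynomial approximability is characterized by a second parameter, which measures complementarity (Theorem 6).

The longer proofs are given in full in the Supplemental Material.

## 2 Preliminaries and Notations

Logarithms are to base 2, and $[E]$ is the indicator of a statement $E$.

**Coalitional games.** A *game* on a set $V$ of $n$ players is a function $v:2^V\to\mathbb Z$ with $v(\emptyset)=0$. Rational games are covered by scaling. We write $|v|$ for $n$ plus the largest bit length of a value of $v$. A player is *null* if adding it never changes the value of a coalition. A class of games is *null-closed* if it is closed under adding null players, an operation we call *padding*.

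In a *coalitional skill game* [4, 12] players own skills, each task requires a multiset of skills, and a coalition earns the profits of the tasks it can complete. A player without skills is null.

**Semivalues.** Let $\xi$ be a probability measure on $[0,1]$. Draw $z$ from $\xi$, and form $S\subseteq V\setminus\{x\}$ by leaving out each player independently with probability $z$. The associated *semivalue* [10] is
$$\phi_x(v)=\mathbb E\,[v(S\cup\{x\})-v(S)].$$
Put $\mu_j=\int z^j\,d\xi$. The Shapley value $Sh$ has $\mu_j=1/(j+1)$, and the Banzhaf value has $\mu_j=2^{-j}$.

We call $\phi$ *admissible* if $\xi((0,1))>0$ and the $\mu_j$ are rationals computable in time polynomial in $j$. If $\xi((0,1))=0$, three evaluations of the game determine $\phi_x$. **Throughout, $\phi$ is a fixed admissible semivalue.** The notation $\mathrm{poly}(\cdot)$ stands for a polynomial that depends only on $\phi$.

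**Network centralities.** For an undirected graph $G$ on $V$, let $\hat N(S)$ consist of $S$ and all its neighbors. The *centrality extension* [12] of $v$ is the game
$$v^G(S)=v(\hat N(S)).$$
We write $\mathrm{cost}(v)$ for the size of the smallest Boolean circuit that maps the adjacency matrix of any graph $G$ on $V$ to the vector $(\phi_x(v^G))_{x\in V}$. A class has *polynomial cost* if $\mathrm{cost}(v)\le |v|^{O(1)}$ on it. It has *quasi-polynomial cost* if the bound is $2^{(\log|v|)^{O(1)}}$. We use the same terms for other parameters.

**Reductions.** A *query* to $v$ submits a graph on $V$ and receives the vector of centralities. Our reductions are randomized and nonadaptive. They consist of loops over polynomial-time steps, so their time bounds also bound circuit size. In a circuit, randomness can be removed by taking the majority of independent runs and fixing the coins [1]. This costs a factor linear in the input length.

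**Complexity hypotheses.** The Exponential Time Hypothesis has recently been refuted (see [16, 19]), and we do not use it. We use the following hypotheses, each asserted **for all sufficiently large $m$**.

- **(H1)** For some $\gamma>0$, computing the clique number of $m$-vertex graphs requires circuits of size $2^{m^\gamma}$.
- **(H2)** For some $d\ge2$ and $\gamma>0$, deciding solvability of systems of degree-$d$ equations in $m$ variables over $\mathbb F_2$ requires circuits of size $2^{\gamma m}$.
- **(H3)** For every $\varepsilon>0$ there is a $q$ such that satisfiability of CNF formulas with $m$ variables and at most $m^q$ clauses, of unrestricted width, requires circuits of size $2^{(1-\varepsilon)m}$.

In (H2) we may assume that there are at most $(m+1)^d$ equations, by linear dependence. This hypothesis is a worst-case form of the assumption behind multivariate cryptography. For comparison, the algorithm of [9] takes time $O(2^{0.6943m})$ when $d=2$. Both (H2) and (H3) concern instances of superlinear size that are not bounded-width formulas. We know of no refutation of any of the three hypotheses.

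## 3 The Skill Rank of a Game

For nonempty $B\subseteq V$ let
$$u_B(S)=[S\cap B\ne\emptyset].$$
This is the pure skill game with a single task, whose one skill is owned by the players in $B$.

**Lemma 1.** *Every game has a unique expansion $v=\sum_{B\neq\emptyset}c_Bu_B$, and*
$$c_B=-\sum_{T\subseteq B}(-1)^{|B|-|T|}\,v(V\setminus T).\tag{1}$$

*Proof.* The expansion holds exactly when $v(V)-v(V\setminus T)=\sum_{\emptyset\ne B\subseteq T}c_B$ for all $T$. Apply Möbius inversion. ∎

Thus the $c_B$ are the Harsanyi dividends of the dual game.

**Definition 1.** For $K\subseteq V$ let $\mathcal B_K=\{\emptyset\neq B\subseteq K: c_B\ne0\}$ and $\rho_K(v)=|\mathcal B_K|$. The *skill rank* of $v$ is $\rho(v)=\rho_V(v)$.

Padding does not change the expansion, so it preserves the rank. If $y_i=[i\notin S]$, then $1-u_B=\prod_{i\in B}y_i$. Hence $\rho(v)$ is the number of nonconstant monomials of $v$ as a multilinear polynomial in the $y_i$.

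The upper bound below is the standard calculation behind the formulas of [11, 12, 15].

**Theorem 1.** *For every game $v$, graph $G$ and node $x$,*
$$\phi_x(v^G)=\sum_{B:\ x\in\hat N(B)}c_B\,\mu_{|\hat N(B)|-1}.\tag{2}$$
*Consequently $\mathrm{cost}(v)\le(\rho(v)+1)\,\mathrm{poly}(|v|)$. If the expansion of $v$ is given, the same bound holds for running time.*

*Proof.* The set $\hat N(S)$ meets $B$ exactly when $S$ meets $\hat N(B)$. So $v^G=\sum_Bc_Bu_{\hat N(B)}$. Player $x$ changes the value of $u_C$ exactly when $x\in C$ and the other $|C|-1$ members of $C$ are absent. This gives (2). All terms of (2) have a common denominator, and numerators, of $\mathrm{poly}(|v|)$ bits. ∎

**Example 1.** The game $v(S)=|S|$ has rank $n$, and (2) is the formula of [15]. A veto game with $m$ veto players equals $\prod_{i\le m}(1-y_i)$, so it has rank $2^m-1$.

## 4 Universality of Games of Large Rank

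Each term of (2) is easy to compute, and sums with many terms often have shortcuts. One might expect a sufficiently symmetric game to have large rank and an easy centrality. The next theorem shows that the number of terms is, by itself, enough to encode hard problems.

**Theorem 2.** *Let $v$ be a game on $n$ players, let $K\subseteq V$ have $k$ elements, and let $m,g\ge1$ and $d\ge2$ be integers with*
$$\rho_K(v)\ge2^{m+4},\qquad n\ge3k^{3dg}.$$
*Then solvability of any system of $s$ equations of degree at most $d$ in $m$ variables over $\mathbb F_2$ can be decided, with error probability at most $1/8$, using $2^{m/g}\mathrm{poly}(n)$ queries to $v$ and time $(s+2^{m/g})\,\mathrm{poly}(|v|)$.*

The reduction does not need to know the sets in $\mathcal B_K$ or their coefficients. It hashes these sets to assignments of the $m$ variables. It then uses the nodes outside $K$ to make $|\hat N(B)|$ carry information about the equations satisfied by the hash of $B$. A linear combination of centralities cancels every set that does not hash to a solution.

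When $\mathcal B_K$ has more structure, polynomially many queries suffice.

**Theorem 3.** *Let $D\subseteq K\subseteq V$, with $k=|K|\ge2$ and $n\ge24k^{12}$, and let $r\le|D|$. Suppose that every $r$-subset of $D$ has the form $D\cap B$ with $B\in\mathcal B_K$, or that every $r$-subset of $D$ has the form $D\setminus B$ with $B\in\mathcal B_K$. Then the existence of an $r$-clique in a given graph on $D$ can be decided, with error probability at most $1/16$, in time $\mathrm{poly}(|v|)$ with queries to $v$.*

## 5 Complexity of Computing Centrality Extensions

Theorem 2 yields lower bounds for each individual game.

**Theorem 4.**

*(a) Assume (H2). There are constants $a,c,\delta>0$ such that, for every game $v$ and every $K\subseteq V$ with $|K|^a\le n$,*
$$\mathrm{cost}(v)\ge\rho_K(v)^\delta/|v|^c.$$

*(b) Assume (H3). For every $\varepsilon\in(0,1)$ there are constants $a,c$ such that, whenever $\rho_K(v)\ge4$ and $|K|^{a\log\log\rho_K(v)}\le n$,*
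$$\mathrm{cost}(v)\ge\rho_K(v)^{1-\varepsilon}/|v|^c.$$

In both parts we may take $a$ to be a positive integer. Our main result follows.

**Theorem 5.** *Let $\mathcal C$ be any null-closed class of games.*

*(a) Assume (H2). Then $\mathcal C$ has polynomial cost if and only if it has polynomial skill rank.*

*(b) Assume (H1). Then $\mathcal C$ has quasi-polynomial cost if and only if it has quasi-polynomial skill rank.*

*(c) Assume (H3). Suppose that $\mathcal C$ contains a sequence of games with $k\to\infty$ players, values of $k^{O(1)}$ bits, and rank $k^{\omega(\log\log k)}$. Then the bound $\mathrm{cost}(v)\le(\rho(v)+1)^{1-\varepsilon}|v|^{O(1)}$ fails on $\mathcal C$ for every $\varepsilon\in(0,1)$.*

*Proof.* The "if" directions follow from Theorem 1. For the rest, take $v\in\mathcal C$ with player set $K$ of size $k\ge2$ and rank $\rho\geq1$. Every padding $v'$ of $v$ lies in $\mathcal C$ and has $\rho_K(v')=\rho$.

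(a) Pad $v$ to $k^a$ players. Then $|v'|\le|v|^a$, and Theorem 4(a) gives $\rho^\delta\le\mathrm{cost}(v')\,|v'|^c\le|v|^{O(1)}$.

(b) Let $D$ be a largest set all of whose subsets have the form $D\cap B$ with $B\in\mathcal B_K$, and put $m=|D|$. The Sauer–Shelah lemma [20] gives
$$\rho\le\sum_{i\le m}\binom ki\le(k+1)^m.$$
Pad $v$ to $24k^{12}$ players and apply Theorem 3 for each $r\le m$. We obtain circuits for the clique number of $m$-vertex graphs whose size is quasi-polynomial in $|v|$. By (H1), $m\le(\log|v|)^{O(1)}$. Hence $\rho$ is quasi-polynomial.

(c) Apply Theorem 4(b) with $\varepsilon/2$, padding the games of the sequence to $\lceil k^{a\log\log\rho}\rceil$ players. The growth assumption gives $\log\rho/\log\log\rho=\omega(\log k)$, so $|v'|=\rho^{o(1)}$. Thus $\mathrm{cost}(v')\ge\rho^{1-\varepsilon/2-o(1)}$, whereas the stated bound is $\rho^{1-\varepsilon+o(1)}$. ∎

**Example 2.** Veto games with at most $\log^2n$ veto players form a null-closed class of superpolynomial rank and quasi-polynomial cost. So the negative side of Theorem 5(a) cannot be replaced by #P-hardness, unless #P has quasi-polynomial circuits.

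## 6 An Application: Three Families of Centralities

### 6.1 Nonlinear Utilities

The class in the next result is not null-closed. It is covered because Theorem 4 allows the nodes outside $K$ to be arbitrary players.

**Corollary 1.** *Let $f:\mathbb N\to\mathbb Z$ satisfy $f(0)=0$, with $f(j)$ having $j^{O(1)}$ bits. Consider the centrality defined by the games $S\mapsto f(|\hat N(S)|)$. If $f$ agrees with a polynomial at all large arguments, this centrality is computable in polynomial time. Otherwise, assuming (H2), it has no polynomial-size circuits.*

*Proof.* Let $\Delta$ be the forward difference operator. For $v(S)=f(|S|)$ and $|B|=r$, formula (1) gives
$$c_B=(-1)^{r+1}\Delta^rf(n-r).$$
Suppose that $f$ agrees with a polynomial of degree $d$ from $j_0$ on. Then $c_B=0$ unless $r\le d$ or $n-r<j_0$. We list these polynomially many sets and apply Theorem 1.

Otherwise, for each $r\ge1$ there are infinitely many $n$ with $\Delta^rf(n-r)\ne0$. For such $n$, the family $\mathcal B_K$ contains all $r$-subsets of any $K$. Take $|K|=\lfloor n^{1/a}\rfloor$ in Theorem 4(a). The cost is then $\Omega(n^{r\delta/a})/|v|^c$ for infinitely many $n$. Since $|v|=n^{O(1)}$ and $r$ is arbitrary, the cost is not polynomial. ∎

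### 6.2 Multiset Tasks

It is shown in [12] that semivalues of a skill game are fixed-parameter tractable in the size of its largest task. For the centrality extension the same parameterization is hard.

**Corollary 2.** *Consider a skill game with one task, of profit 1, in which each player has at most one skill. Suppose that each required skill $s$ is owned by $n_s$ players and needed $k_s$ times, where $1\le k_s\le n_s$. Then*
$$\rho(v)=\prod_s\Big(1+\sum_{j<k_s}\binom{n_s}{j}\Big)-1.$$
*Even with a single skill, computing $\phi(v^G)$ is W[1]-hard under randomized Turing reductions when parameterized by the size of the task.*

*Proof.* The requirement for $s$ fails when at least $\ell=n_s-k_s+1$ owners of $s$ are absent. By inclusion–exclusion, the indicator of this event is
$$\sum_{|B|\ge\ell}(-1)^{|B|-\ell}\binom{|B|-1}{\ell-1}\prod_{i\in B}y_i,$$
where $B$ ranges over sets of owners of $s$. All these coefficients are nonzero. The game is the product over $s$ of one minus this indicator, and the factors use disjoint variables. Counting nonconstant monomials gives the formula.

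If one skill is owned by the players in $K$ and needed $r+1$ times, then $\mathcal B_K$ contains the complements in $K$ of all $r$-subsets. Pad the game and apply Theorem 3 with $D=K$. ∎

**Example 3.** The 9/11 game of [12] needs two of nine martial artists and one of four pilots. Its rank is $11\cdot2-1=21$. On every network, each centrality is therefore a sum of at most 21 terms.

Before normalization, the Shapley-based helping centrality of [12] has the form $Sh(v^G)-\alpha\,Sh(v)$. On padded games our reductions read only the scores of null players, for whom the second term vanishes. The lower bounds of Theorem 5 and Corollary 2 thus also apply to this unnormalized measure.

### 6.3 Winning and Losing Coalitions

For $0/1$ games the criterion has a combinatorial form. A *skill question* about a coalition $S$ asks whether $S$ meets a chosen set $B$.

**Corollary 3.** *Assume (H1). A null-closed class of $0/1$-valued games has quasi-polynomial cost if and only if, in each of its games, the value of every coalition can be determined by $(\log n)^{O(1)}$ adaptive skill questions.*

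*Proof.* A skill question evaluates a monomial in the $y_i$. By induction, a decision tree of depth $q$ built from such questions computes a polynomial with at most $3^q$ monomials. Conversely, Knop, Lovett, McGuire and Yuan [13, Theorem 1.2] prove that a Boolean function of $n$ variables with $r$ monomials has such a tree of depth $O(\log^5r\cdot\log n)$. Apply Theorem 5(b). ∎

## 7 Complexity of Approximating Centrality Extensions

We now consider the Shapley value of monotone games, and ask for small *relative* error. Write $\partial_A(U)=v(U\cup A)-v(U)\ge0$. Given sets $A_1,\dots,A_j$, put $J=\{1,\dots,j\}$, and let $A_I=\bigcup_{i\in I}A_i$ for $I\subseteq J$.

**Definition 2.** The *complementarity* $\kappa(v)$ of a monotone game is the largest $j\ge1$ for which there are $A,A_1,\dots,A_j\subseteq V$ with
$$\partial_A(A_J)>2^j\max_{I\subsetneq J}\partial_A(A_I).\tag{3}$$
If there is no such $j$, then $\kappa(v)=0$.

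In (3) each $A_i$ must contain a player that lies in no other $A_{i'}$. Hence $\kappa(v)\le n$.

**Example 4.** Submodular games have $\kappa=0$, because $\partial_A(U)\le\partial_A(\emptyset)$.

For a nonzero monotone $0/1$ game, $\kappa+1$ is the size of a largest minimal winning coalition. Indeed, (3) then says that the union of the $j+1$ sets wins while the union of any $j$ of them loses. A minimal winning coalition inside the union must contain a private element of each set. Conversely, the singletons of a minimal winning coalition have this property.

**Theorem 6.** *Let $\phi$ be the Shapley value.*

*(a) Let $v$ be a monotone game on $n\geq2$ players, and let $0<\varepsilon<1$. Average the marginal contributions over $n^{O((\kappa(v)+1)^2)}/\varepsilon^2$ random permutations. With probability at least $3/4$, this estimates $Sh_x(v^G)$ within relative error $\varepsilon$ for all $G$ and $x$ simultaneously.*

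*(b) Let $v$ be a monotone game on $k$ players with $\kappa(v)\ge8m^4$, where $m\ge2$, and pad it to $k^2$ players. Given witnesses for $\kappa(v)$ and the value $\partial_A(A_J)$, computing the vertex cover number of an $m$-vertex graph reduces in polynomial time to approximating one centrality within a factor $2^m$.*

*(c) Assume (H1). Let $\mathcal C$ be a null-closed class of monotone games whose values are computable by polynomial-size circuits. Its centralities can be approximated within a factor 2 by quasi-polynomial circuits if and only if $\kappa(v)\le(\log|v|)^{O(1)}$ on $\mathcal C$.*

In the setting of (c), plain permutation sampling achieves a quasi-polynomial bound whenever any method does.

## 8 Related Work

The closest work is [12], from which we take the centrality extension and the role of pure skill games. Its #P-hardness proof uses the empty graph and inherits hardness from the game given as input [3]. It does not address the dependence on the network for a fixed game. The frameworks of [15, 24] give sufficient conditions for tractability, and also cover distance-based and path-based games that lie outside our model.

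Barceló, Cominetti and Morgado [5] relate the complexity of power indices to that of expected values, using interpolation. Witter et al. [27] compute causal Shapley values in time linear in a number of equivalence classes of coalitions. Uribarri and Matakos [25] bound the number of evaluations needed for an unknown game of given interaction order. In our setting the game is completely known.

Dichotomies governed by the coefficients of an expansion occur in probabilistic databases [8] and in subgraph counting [7]. There, a linear combination is hard because one of its terms is hard. Here every term is easy, and hardness comes from their number. In communication complexity, the skill rank is, up to a constant term, the sparsity studied in [13].

Several of our tools are borrowed. Affine hashing follows Valiant and Vazirani [26], and random combinations of equations follow Razborov [18]. Trading the size of queries against their number is in the spirit of block interpolation [6]. The Sauer–Shelah lemma was used to embed hard instances in an arbitrary large family in [17]. Theorem 6(a) follows the strategy of [14], which bounds the largest marginal contribution in terms of the mean. Inapproximability results for Shapley-type scores of particular classes of formulas appear in [2].

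## 9 Conclusions, Further Work, Open Problems

For null-closed classes and admissible semivalues, skill rank determines whether centrality extensions have polynomial-size circuits, assuming (H2). For efficiently evaluable monotone games, complementarity plays the same role for quasi-polynomial approximation of the Shapley value, assuming (H1).

Several questions remain open. Can (H2) be replaced in Theorem 5(a) by the parameterized hardness of Clique? Can null-closure be dropped in general, as it was in Corollary 1? Our positive results are uniform only when the expansion of the game is available, so it would be useful to know when it can be computed from a list of tasks in time polynomial in the rank. Finally, Theorem 6 does not locate the boundary of polynomial-time approximation.

## References

[1] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[2] M. Arenas, P. Barceló, L. Bertossi, M. Monet. On the complexity of SHAP-score-based explanations: tractability via knowledge compilation and non-approximability results. arXiv:2104.08015.

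[3] H. Aziz. *Algorithmic and complexity aspects of simple coalitional games.* PhD thesis, University of Warwick, 2009.

[4] Y. Bachrach, D. Parkes, J. Rosenschein. Computing cooperative solution concepts in coalitional skill games. *Artificial Intelligence* 204, 2013.

[5] P. Barceló, R. Cominetti, M. Morgado. When is the computation of a feature attribution method tractable? arXiv:2501.02356.

[6] R. Curticapean. Block interpolation: a framework for tight exponential-time counting complexity. *Information and Computation* 261, 2018.

[7] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[8] N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59, 2012.

[9] I. Dinur. Improved algorithms for solving polynomial systems over GF(2) by multiple parity-counting. *SODA*, 2021.

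[10] P. Dubey, A. Neyman, R. Weber. Value theory without efficiency. *Mathematics of Operations Research* 6, 1981.

[11] S. Ieong, Y. Shoham. Marginal contribution nets: a compact representation scheme for coalitional games. *EC*, 2005.

[12] G. Istrate, C. Bonchiş, C. Gatina. It's not whom you know, it's what you (or your friends) can do: succint coalitional frameworks for network centralities. arXiv:1909.11084.

[13] A. Knop, S. Lovett, S. McGuire, W. Yuan. Log-rank and lifting for AND-functions. arXiv:2010.08994.

[14] D. Liben-Nowell, A. Sharp, T. Wexler, K. Woods. Computing Shapley value in supermodular coalitional games. *COCOON*, 2012.

[15] T. Michalak, K. Aadithya, P. Szczepański, B. Ravindran, N. Jennings. Efficient computation of the Shapley value for game-theoretic network centrality. *JAIR* 46, 2013.

[16] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.

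[17] C. Papadimitriou, M. Schapira, Y. Singer. On the hardness of being truthful. *FOCS*, 2008.

[18] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes* 41, 1987.

[19] A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

[20] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A* 13, 1972.

[21] J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27, 1980.

[22] N. Suri, Y. Narahari. Determining the top-k nodes in social networks using the Shapley value. *AAMAS*, 2008.

[23] M. Tarkowski, T. Michalak, T. Rahwan, M. Wooldridge. Game-theoretic network centrality: a review. arXiv:1801.00218.

[24] M. Tarkowski, P. Szczepański, T. Michalak, P. Harrenstein, M. Wooldridge. Efficient computation of semivalues for game-theoretic network centrality. *JAIR* 63, 2018.

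[25] G. Uribarri, A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

[26] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

[27] R. T. Witter, Á. Parafita, T. Garriga, M. Muschalik, F. Fumagalli, A. Brando, L. Rosenblatt. Exactly computing do-Shapley values. arXiv:2602.07203.

# Supplemental Material

## 10 Three Lemmas on Counters

Fix a game $v$ and a set $K\subseteq V$ of size $k\geq2$. Identify $B\subseteq K$ with its indicator vector $b\in\{0,1\}^K$.

A *counter of length $\ell$* is a function
$$w(B)=\sum_{i=1}^{\ell}[A_i\cap B\neq\emptyset]$$
on the nonempty subsets of $K$, given by a list $A_1,\dots,A_\ell\subseteq K$. Repetitions and the empty list are allowed. Counters are added by concatenating their lists. The constant $1$ is a counter of length one, with list $(K)$.

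**Lemma 2.** *Let $P$ be a multilinear integer polynomial of degree at most $d$ in $b$, and let $M\ge2$. There is a counter $w$ of length at most $(M-1)k^d$ with*
$$w(B)\equiv P(b)-P(0)\pmod M.$$
*It can be computed in time polynomial in $Mk^d$ and the size of $P$.*

*Proof.* For nonempty $T$, inclusion–exclusion gives
$$\prod_{i\in T}b_i=\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|+1}[A\cap B\ne\emptyset].$$
So $P-P(0)$ is an integer combination of the functions $[A\cap B\neq\emptyset]$ with $1\le|A|\le d$. There are at most $k^d$ such sets $A$. Reduce each coefficient to $\{0,\dots,M-1\}$ and list $A$ that many times. ∎

**Lemma 3.** *For every counter $w$ of length at most $n-k-2$, one query to $v$ determines*
$$\Phi(w)=\int z^k\sum_{B\in\mathcal B_K}c_B\,z^{w(B)}\,d\xi(z).$$

*Proof.* Make $K$ a clique, and make $L=V\setminus K$ a clique. Choose distinct nodes $x,y\in L$, and a further node of $L$ for each entry $A_i$ of the list. Join $x$ to all of $K$, and join the node for $A_i$ to the members of $A_i$. Add no other edges.

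Consider $\phi_x(v^G)-\phi_y(v^G)$ using (2). If $B$ meets $L$, then $\hat N(B)$ contains both $x$ and $y$, so its terms cancel. If $\emptyset\neq B\subseteq K$, then $\hat N(B)$ contains $x$, omits $y$, and has $k+1+w(B)$ elements. The difference is therefore $\sum_{B\in\mathcal B_K}c_B\mu_{k+w(B)}=\Phi(w)$. ∎

The next lemma deals with the unknown coefficients $c_B$, which may have either sign, and with the arbitrary measure $\xi$.

**Lemma 4.** *Let $t\ge\max(k^2,7)$ and $n\ge3t^3$. Suppose we are given counters $w_1,\dots,w_p$ of length at most $t$, where $p\le2^n$, and functions $\theta_1,\dots,\theta_p:\{0,\dots,t\}\to\{-1,0,1\}$. Put*
$$\chi(B)=\sum_{i=1}^p\theta_i(w_i(B)).$$
*There is a randomized algorithm, using $p\cdot\mathrm{poly}(n)$ queries and time $p\cdot\mathrm{poly}(|v|)$, that rejects if $\chi$ vanishes on $\mathcal B_K$ and otherwise accepts with probability at least $15/16$.*

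*Proof.* **Interpolation.** The Vandermonde matrix $(z^{j\ell})_{0\le \ell,j\le t}$ has determinant
$$\Theta(z)=\prod_{0\le\ell<\ell'\le t}(z^{\ell'}-z^{\ell}),$$
which has no zero in $(0,1)$. By Cramer's rule there are integer polynomials $\Lambda_{ij}(z)=\sum_a\lambda_{ija}z^a$ with
$$\sum_{j=0}^t\Lambda_{ij}(z)\,z^{j\ell}=\Theta(z)\,\theta_i(\ell)\qquad(0\le\ell\le t).\tag{4}$$
Each of $\Theta$ and $\Lambda_{ij}$ is a determinant with at most $t$ nonconstant columns, whose entries have degree at most $t^2$. So these polynomials have degree at most $t^3$, and they can be computed in time polynomial in $t$.

**The algorithm.** Choose $e_i\in\{1,\dots,16k\}$ independently and uniformly for $i\in K$. The function $e(B)=\sum_{i\in B}e_i$ is a counter of length at most $16k^2$. Define
$$F(z)=\Theta(z)\,z^k\sum_{B\in\mathcal B_K}c_B\,\chi(B)\,z^{e(B)}.$$
This polynomial has degree at most $R=t^3+k+16k^2$. Applying (4) with $\ell=w_i(B)$ gives
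$$I_r:=\int z^rF(z)\,d\xi=\sum_{i=1}^p\sum_{j=0}^t\sum_{a=0}^{t^3}\lambda_{ija}\,\Phi(jw_i+e+a+r).\tag{5}$$
The algorithm computes $I_0,\dots,I_R$ from (5), and accepts if one of them is nonzero.

Each counter in (5) has length at most $t^2+16k^2+t^3+R$. Adding $k+2$ gives at most
$$2t^3+t^2+36t\le3t^3\le n,$$
so Lemma 3 applies. The bounds on queries and time follow, since all answers have a common denominator of $\mathrm{poly}(n)$ bits.

**Correctness.** If $\chi$ vanishes on $\mathcal B_K$, then $F=0$ and the algorithm rejects. Otherwise
$$\sum_{B\in\mathcal B_K}c_B\,\chi(B)\prod_{i\in B}Y_i$$
is a nonzero polynomial of degree at most $k$.

Since $\xi((0,1))>0$, we can fix a point $z_0\in(0,1)$ in the support of $\xi$. The numbers $Y_i=z_0^{e_i}$ are independent and uniform on a set of $16k$ distinct reals. By the Schwartz–Zippel lemma [21], the polynomial vanishes at this random point with probability at most $k/(16k)$.

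Hence $F(z_0)\ne0$ with probability at least $15/16$. In that event $\int F^2\,d\xi>0$, because $F$ is continuous and $z_0$ lies in the support. This integral is a linear combination of $I_0,\dots,I_R$, so one of them is nonzero. ∎

## 11 Proof of Theorem 2

Since $2^{m+4}\le\rho_K(v)<2^k$, we have $k\ge m+5\geq6$. Put $t=k^{dg}$ and $\ell=\lceil(m+4)/g\rceil$. The size conditions of Lemma 4 hold for this $t$.

**Compressing the system.** Take $g\ell$ independent uniformly random $\mathbb F_2$-linear combinations $q_{ij}$ of the input polynomials, where $i\le\ell$ and $j\le g$. Every solution is a common zero of the $q_{ij}$. A fixed nonsolution is a common zero with probability $2^{-g\ell}\le2^{-m-4}$. So an unsolvable system stays unsolvable with probability at least $15/16$.

Define
$$Q_i=1+\prod_{j=1}^g(1+q_{ij})\qquad(1\le i\le\ell).$$
These polynomials have degree at most $dg$, and the same common zeros as the $q_{ij}$.

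**Hashing.** Choose a uniformly random affine map $h:\mathbb F_2^K\to\mathbb F_2^m$. Its values at distinct points are uniform and pairwise independent. Fix $\sigma\in\mathbb F_2^m$. The number of $B\in\mathcal B_K$ with $h(b)=\sigma$ has mean at least 16, and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/16$.

**The test.** For $\alpha\in\mathbb F_2^\ell$ let
$$P_\alpha(b)=\sum_{i=1}^\ell\alpha_iQ_i(h(b)).$$
This polynomial has degree at most $dg$. Its multilinear form has at most $t+1$ coefficients and can be computed in time polynomial in $t$. Lemma 2 with $M=2$ gives a counter $w_\alpha$ of length at most $t$ with $w_\alpha(B)\equiv P_\alpha(b)-P_\alpha(0)\pmod2$.

Set $\theta_\alpha(j)=(-1)^{j+P_\alpha(0)}$. Then
$$\chi(B)=\sum_\alpha\theta_\alpha(w_\alpha(B))=\sum_\alpha(-1)^{P_\alpha(b)}=2^\ell\,[Q_i(h(b))=0\text{ for all }i].$$
Run the algorithm of Lemma 4 on this $\chi$, with $p=2^\ell\le32\cdot2^{m/g}$.

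If the system is unsolvable, then $\chi$ is identically zero with probability at least $15/16$, and the algorithm rejects. If the system has a solution $\sigma$, then with probability at least $15/16$ some $B\in\mathcal B_K$ hashes to $\sigma$. Given this, the algorithm accepts with probability at least $15/16$. The error is at most $1/8$ in both cases.

Forming the $q_{ij}$ takes time $s\cdot\mathrm{poly}(n)$, because each input polynomial has at most $(m+1)^d\le n$ coefficients. The remaining bounds are those of Lemma 4. ∎

## 12 Proof of Theorem 3

Let $H$ be the given graph on $D$. Put $Z=D\cap B$ in the first case of the theorem, and $Z=D\setminus B$ in the second. Define
$$P(b)=(|Z|-r)^2+\#\{\text{pairs in }Z\text{ that are not edges of }H\}.$$
This is an integer polynomial of degree at most 2 in $b$, with values between $0$ and $2k^2$. It vanishes exactly when $Z$ is an $r$-clique.

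Apply Lemma 2 with $M=2k^2+1$ to obtain a counter $w$ of length at most $t=2k^4$. Let $\theta(j)=[j+P(0)\equiv0\pmod M]$. Then $\theta(w(B))=[P(b)=0]$. By the assumption on $\mathcal B_K$, this function is nonzero somewhere on $\mathcal B_K$ exactly when $H$ has an $r$-clique. Since $n\ge24k^{12}=3t^3$, Lemma 4 applies with $p=1$. ∎

## 13 Proof of Theorem 4

Write $\rho=\rho_K(v)$ and $k=|K|$. We may assume that $\rho$ exceeds any fixed constant, since the remaining cases are covered by increasing $c$. Put $m=\lfloor\log\rho\rfloor-4$, so that $2^m\ge\rho/32$.

**(a)** Take $d$ and $\gamma$ from (H2). Set $g=\lceil2/\gamma\rceil$ and $a=3dg+1$. Then $n\ge k^a\ge3k^{3dg}$, so Theorem 2 applies. The input systems have length at most $(m+1)^{2d}\le n$.

Replace each query by an optimal circuit, and remove the randomness. The resulting circuit decides solvability, so (H2) gives
$$2^{\gamma m}\le2^{m/g}\,\mathrm{cost}(v)\,\mathrm{poly}(|v|).$$
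The claim follows with $\delta=\gamma/2$.

**(b)** Take $q\ge1$ from (H3) for $\varepsilon/2$. Set $g=\lceil2/\varepsilon\rceil$ and $d=\lceil q\log m\rceil+4$.

Let a formula with $m$ variables and at most $m^q$ clauses be given. Regard its literals as affine functions over $\mathbb F_2$. For each clause, choose $d$ independent uniformly random linear combinations $L_1,\dots,L_d$ of its literals, and impose the equation
$$\prod_{i=1}^d(1+L_i)=0.$$
An assignment that violates the clause violates this equation. An assignment that satisfies the clause violates the equation with probability $2^{-d}$. So an unsatisfiable formula gives an unsolvable system, and a satisfiable formula gives a solvable system with probability at least $1-m^q2^{-d}\ge15/16$.

Since $d=O(\log\log\rho)$, there is a constant $a$ with $3k^{3dg}\le k^{a\log\log\rho}\le n$. The formula has length $\mathrm{poly}(n)$, because $m^q\le2^d\le n$, and its equations can be expanded in time $\mathrm{poly}(n)$. Theorem 2 now decides satisfiability with error at most $3/16$. As in (a), we obtain
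$$2^{(1-\varepsilon/2)m}\le2^{m/g}\,\mathrm{cost}(v)\,\mathrm{poly}(|v|).$$
Therefore $\mathrm{cost}(v)\,\mathrm{poly}(|v|)\ge(\rho/32)^{1-\varepsilon}$. ∎

## 14 Proof of Theorem 6

**(a)** Fix $G$ and $x$, and put $j=\kappa(v)+1$. The marginal contribution of $x$ to $S\subseteq V\setminus\{x\}$ in $v^G$ is
$$\eta(S)=\partial_{\hat N(x)}(\hat N(S)).$$
If $|S|\ge j$, split $S$ into $j$ parts, each of size at least $\lfloor|S|/j\rfloor\ge|S|/(2j)$. Inequality (3) fails for the closed neighborhoods of these parts. Hence there is $S'\subseteq S$ with
$$|S'|\le\Big(1-\frac1{2j}\Big)|S|,\qquad\eta(S')\ge2^{-j}\eta(S).$$

Start from a maximizer of $\eta$ and repeat this step. After at most $\lceil2j\ln n\rceil$ steps we reach a set $S_0$ with $|S_0|<j$ and $\eta(S_0)\ge n^{-O(j^2)}\max\eta$.

In a random permutation, the set of predecessors of $x$ equals $S_0$ with probability $1/\big(n\binom{n-1}{|S_0|}\big)\ge n^{-j}$. Since $\eta\ge0$, it follows that
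$$Sh_x(v^G)\ge n^{-O(j^2)}\max\eta.$$
If $\max\eta=0$, the estimate is exact. Otherwise the multiplicative Chernoff bound shows that $n^{O(j^2)}/\varepsilon^2$ samples give failure probability at most $2^{-n^2}/(4n)$. A union bound over $G$ and $x$ proves (a).

**(b)** Let $K$ be the original player set, and let $A,A_1,\dots,A_\kappa$ satisfy (3), where $\kappa=\kappa(v)$. Let $H$ be a graph with $m$ vertices and vertex cover number $\tau$. We may assume that $H$ has an edge.

Form $H'$ by replacing each vertex of $H$ by $4m$ copies, and each edge by a complete bipartite graph. Then $H'$ has $\lambda=4m^2$ vertices and at most $8m^4\le\kappa$ edges. A set is a vertex cover of $H'$ exactly when it contains all copies of the vertices of some vertex cover of $H$. Fix a surjection $f$ from $J=\{1,\dots,\kappa\}$ onto the edges of $H'$.

Build a network $G$ from $K$ and null nodes as follows.

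- Make $K$ a clique, and join $(\lambda-1)k-1$ null nodes to all of $K$. Call these nodes and the members of $K$ *blockers*. There are $\lambda k-1$ of them.
- Join one null node $x$ to $A$.
- For each vertex $u$ of $H'$, take $k$ null nodes of *type* $u$, and join them to $\bigcup_{i:\,u\in f(i)}A_i$.

This uses $2\lambda k=8m^2k\le k^2$ nodes, since $k\ge\kappa\ge8m^4$. Leave the remaining nodes isolated.

If a blocker precedes $x$, then all of $K$ is already reached and $x$ contributes nothing. Otherwise $x$ contributes $\partial_A(A_I)$, where $I$ consists of the indices $i$ for which some type preceding $x$ is an endpoint of $f(i)$. We have $I=J$ exactly when the preceding types form a vertex cover of $H'$.

Generate the random permutation by independent exponential arrival times of rate $1/k$. Each type then first appears at rate 1. The density for $x$ arriving at time $s$ before every blocker is $e^{-\lambda s}/k$. Thus
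$$\lambda k\,Sh_x(v^G)=\mathbb E\,\partial_A(A_I),$$
where $I$ is determined by the types present at an independent exponential time of rate $\lambda$.

A given set of $c\le\lambda$ types is present at that time with probability
$$\pi_c=\prod_{i=1}^c\frac{i}{i+\lambda}.$$
Note that $\pi_{c+1}\le\pi_c/2$ for $c<\lambda$, and that
$$\pi_c\ge\pi_\lambda=\binom{2\lambda}{\lambda}^{-1}\ge2^{-8m^2}\ge2^{-\kappa}.$$

The probability that $I=J$ is at least $\pi_{4m\tau}$. By a union bound over the vertex covers of $H$, it is at most $2^m\pi_{4m\tau}$. Put $Y=\lambda k\,Sh_x(v^G)/\partial_A(A_J)$. By (3),
$$\pi_{4m\tau}\le Y\le2^m\pi_{4m\tau}+2^{-\kappa}\le2^{m+1}\pi_{4m\tau}.$$
An approximation of $Y$ within a factor $2^m$ therefore lies in
$$\big[\,2^{-m}\pi_{4m\tau},\ 2^{2m+1}\pi_{4m\tau}\,\big].$$
These intervals are disjoint for different $\tau$, because $\pi_{4m(\tau+1)}\le2^{-4m}\pi_{4m\tau}$ and $m\ge2$. So the approximation determines $\tau$.

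**(c)** Suppose that $\kappa$ is polylogarithmic on $\mathcal C$. Apply (a) with $\varepsilon=1/2$, and fix one successful list of permutations. Together with the circuits that evaluate $v$, this gives approximation circuits of quasi-polynomial size.

Conversely, suppose that such circuits exist. Take $v\in\mathcal C$ and put $m=\lfloor(\kappa(v)/8)^{1/4}\rfloor$. We may assume $m\ge2$. By null-closure and (b), the vertex cover number of $m$-vertex graphs has circuits of size quasi-polynomial in $|v|$. So does the clique number, which equals $m$ minus the vertex cover number of the complement. By (H1), $m\le(\log|v|)^{O(1)}$. Hence $\kappa(v)<8(m+1)^4$ is polylogarithmic. ∎
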